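\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Pl}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\zd}{\mathbb{Z}^d}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{The gap between the upper and lower values of Markov approximations of differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differential game satisfying the Isaacs condition has a value, whereas the Markov games on $h\zd$ that approximate it may have none in pure strategies. We study the gap between their upper and lower values, in the worst case over $1$-Lipschitz terminal payoffs. The known bound is $O(\sqrt h)$. For finite control sets and jump rates independent of time and state, we prove that the gap is $o(\sqrt h)$ if an explicit second-order Isaacs condition holds, and has exact order $\sqrt h$ otherwise. For compact control sets and bounded continuous rates that are Lipschitz in the state, we estimate the gap through a modulus of the static game. For the upwind chain the gap is $O(h)$ on the line, while in the plane the order $h\ln(1/h)$ and all orders $h^\nu$, $1/2\le\nu<1$, occur.
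\end{abstract}

\section{Introduction}
Zero-sum differential games are usually studied under the Isaacs condition, which ensures a value in pure strategies \cite{KS}. A standard way to compute a value is to replace the dynamics by a controlled Markov chain on a lattice (see \cite{Kushner} for this method and \cite{Zachrisson} for continuous-time Markov games). We ask how much of the Isaacs condition survives this replacement.

The question comes from the paper of Averboukh \cite{Av}. He compares two games with generators of L\'evy--Khintchine type, and requires the Isaacs condition only for the drift of one of them. Applied to the upwind chain on $h\zd$, his theorem gives two approximations of the value of a differential game: the upper value $\eta_h^+$ and the lower value $\eta_h^-$ of the Markov game. They can differ because the jump rates are nonlinear in the velocity, so that the players also control the noise. The difference $\eta_h^+-\eta_h^-$ measures the advantage of knowing the current control of the opponent. Let $\Gamma(h)$ be its supremum over all positions and all $1$-Lipschitz payoffs.

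By \cite{Av}, both approximations have error $O(\sqrt h)$. This is the rate of Crandall and Lions \cite{CL} and Souganidis \cite{Soug} for monotone schemes; for particle systems see \cite{Av2}, \cite{Kol}. Hence $\Gamma(h)=O(\sqrt h)$. The order of the error is attained already for $\dot x=1$ and the payoff $|x|$, but there the gap is zero. The closest work on the gap itself seems to be that of Song and Yin \cite{SY}, who follow Kushner \cite{Kushner}. For diffusions with separated or bilinear drift they show that a central difference chain has a saddle point. They also remark that the upwind chain may have different upper and lower values with a common limit. We know of no earlier result on the order of the difference.

Our main result decides when the bound $O(\sqrt h)$ is sharp, for finite control sets and any rates with finitely many jump vectors that do not depend on time and state. We introduce matrix games in which the ties of the static game are broken by the covariance of the jumps. If all of them have saddle points, then $\Gamma(h)=o(\sqrt h)$. Otherwise $\Gamma(h)\asymp\sqrt h$. As in \cite{Av}, the theorem compares two different games. It therefore also shows that, in this class, the drift and the covariance determine the upper value up to $o(\sqrt h)$.

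Our second result is a quantitative estimate for compact control sets and rates that may depend on time and state. For the upwind chain and a bounded velocity that is Lipschitz in the state, the two results lead to the following picture.
\begin{itemize}
\item On the line, $\Gamma(h)=O(h)$.
\item In the plane, $\Gamma(h)=O(h\ln(1/h))$ for finite games with separated controls in uniformly general position. For $d\ge3$, in contrast, $\Gamma(h)\asymp\sqrt h$ on an open set of separated $2\times2$ games.
\item If the controls are separated and the velocity sets of one player are uniformly strongly convex, then $\Gamma(h)=O(h^{2/3})$. This is exact for planar pursuit with equal speeds.
\item Each of the orders $h\ln(1/h)$ and $h^\nu$, $1/2\le\nu<1$, is the exact order of the gap for some planar game.
\end{itemize}
We use the doubling of variables of \cite{CL} and the relaxed limits of Barles and Souganidis \cite{BS}. The penalty is chosen to become flat exactly in the directions in which the static game has ties. The proof of the bound $o(\sqrt h)$ is by compactness and gives no rate, and we do not obtain a necessary and sufficient condition for state-dependent rates.

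Section \ref{s_def} introduces the lattice games. Section \ref{s_main} contains the second-order Isaacs condition and the statement of the main theorem, whose proof occupies Section \ref{s_proof}. General games are treated in Section \ref{s_general}, and the upwind chain in Section \ref{s_upwind}.

\section{Definitions and assumptions}\label{s_def}
Throughout, $t\in[0,T]$ is the time that remains until the end of the game. The first player chooses $u\in U$ and minimizes the terminal payoff $g$; the second one chooses $v\in V$ and maximizes it. For a function $A$ on $U\times V$ put
$$\val^+A\triangleq\min_{u\in U}\max_{v\in V}A(u,v),\qquad \val^-A\triangleq\max_{v\in V}\min_{u\in U}A(u,v).$$
Let $E\subset\zd\setminus\{0\}$ be finite and $R\triangleq\max_{e\in E}\|e\|$. A \emph{model} is a family of rates $\lambda_e(t,x,u,v)\ge0$, $e\in E$. Its generator on $h\zd$ and its drift are
$$L\varphi(x)\triangleq\sum_{e\in E}\lambda_e(t,x,u,v)\frac{\varphi(x+he)-\varphi(x)}{h},\qquad f\triangleq\sum_{e\in E}\lambda_e e .$$
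The model approximates the differential game with velocity $f$. The \emph{upwind model} of \cite{Av} jumps along the coordinate vectors $\pm e^i$ and has $\lambda_{\pm e^i}=(\pm f_i)_+$. The following conditions are always assumed.
\begin{itemize}
\item[(A1)] $U$, $V$ are compact metric spaces, the functions $\lambda_e$ are continuous on $[0,T]\times\rd\times U\times V$, and $\sum_e\lambda_e\le M$ for some $M>0$.
\item[(A2)] $\sum_e|\lambda_e(t,x,u,v)-\lambda_e(t,y,u,v)|\le K\|x-y\|$.
\item[(A3)] (Isaacs condition) $\val^+\langle p,f(t,x,\cdot,\cdot)\rangle=\val^-\langle p,f(t,x,\cdot,\cdot)\rangle$ for all $t,x,p$.
\end{itemize}

Put $\|\varphi\|_*\triangleq\sup_{x\in h\zd}|\varphi(x)|\exp(-\|x\|)$. A function of $(t,x)$ is called \emph{regular} if it is $C^1$ in $t$ and its norm $\|\cdot\|_*$ is bounded on compact time intervals. The upper and lower values of the Markov game are the regular solutions of
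\begin{equation}\label{system}
\partial_t\eta^\pm_h=\val^\pm[L\eta^\pm_h],\qquad \eta_h^\pm(0,x)=g(x),\quad x\in h\zd .
\end{equation}
The right-hand side is Lipschitz in the norm $\|\cdot\|_*$, so for Lipschitz $g$ Picard iteration gives existence and uniqueness. The solutions are positively homogeneous in $g$.

\begin{De}
The \emph{gap} of the model is
$$\Gamma(h)\triangleq\sup\{\eta_h^+(t,x)-\eta_h^-(t,x):\ t\in[0,T],\ x\in h\zd,\ g\text{ is $1$-Lipschitz}\}.$$
\end{De}

The letters $C$ and $c$ denote positive constants, independent of $h$ unless stated otherwise. The sign $\asymp$ means two-sided bounds for all small $h$. We use the comparison principle in the following form.

\begin{Lm}\label{l_comp}
Let $\val$ be $\val^+$ or $\val^-$, and let $B$ be a continuous function on $U\times V$. Let $\phi,\psi$ be regular on $[t_1,t_2]\times h\zd$, and let $\rho=\rho(t,x)\ge0$. Assume that
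$$\partial_t\phi-\val[B+L\phi]\le\partial_t\psi-\val[B+L\psi]+\rho$$
wherever $\phi>\psi$. Then
$$\sup_t\|(\phi-\psi)_+(t)\|_*\le C\Bigl(\|(\phi-\psi)_+(t_1)\|_*+\sup_t\|\rho(t)\|_*\Bigr),$$
where $C$ depends only on $h$, $M$, $R$ and an upper bound for $t_2-t_1$.
\end{Lm}
\begin{proof}
Let $w=\phi-\psi$. Where $w>0$ we have
$$\partial_tw\le\max_{u,v}Lw+\rho\le \frac Mh\max_{e}w_+(t,x+he)+\rho.$$
Hence the last expression bounds $\partial_tw_+$ for almost all $t$. Integrate, take the norm and apply Gronwall's inequality.
\end{proof}
In particular, for $1$-Lipschitz $g$,
\begin{equation}\label{apriori}
|\eta_h^\pm(t,x)-g(x)|\le MRt .
\end{equation}

\section{Second-order Isaacs condition for Markov games}\label{s_main}
A model is called \emph{simple} if $U$ and $V$ are finite and the rates depend only on $(u,v)$. For a simple model put
$$S(u,v)\triangleq\sum_{e\in E}\lambda_e(u,v)\,ee^{\top},\qquad H(p)\triangleq\val^\pm\langle p,f\rangle,$$
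$$Z(p)\triangleq\{(u,v):\langle p,f(u,v)\rangle=H(p)\}.$$

\begin{De}
Let $p,\pi\in\rd$ and let $X$ be a symmetric $d\times d$ matrix. The triple $(p,\pi,X)$ is \emph{admissible} if the vector $Xf(u,v)$ is the same for all $(u,v)\in Z(p)$. The \emph{tie game} of this triple is the matrix
$$A_{p,\pi,X}(u,v)\triangleq\begin{cases}
+\infty,&\langle p,f(u,v)\rangle>H(p),\\
\langle\pi,f(u,v)\rangle+\frac12\tr(S(u,v)X),&(u,v)\in Z(p),\\
-\infty,&\langle p,f(u,v)\rangle<H(p).
\end{cases}$$
The \emph{second-order Isaacs condition} holds if $\val^+A_{p,\pi,X}=\val^-A_{p,\pi,X}$ for all admissible triples.
\end{De}

If $(u^*,v^*)$ is a saddle point of $\langle p,f\rangle$, then the row $u^*$ of the tie game contains no $+\infty$ and the column $v^*$ contains no $-\infty$. So both values are finite. They do not change if the infinite entries are replaced by numbers of the same signs whose moduli exceed those of all finite entries.

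The matrix $\langle p,f\rangle-H(p)$ has finitely many sign patterns. For each pattern the admissible pairs $(\pi,X)$ form a linear space, on which both values are piecewise linear. Thus the condition can be checked by solving finitely many systems of linear inequalities.

Now take two simple models with the same $U$, $V$ and $f$, with generators $L^1,L^2$ and covariances $S^1,S^2$. We may assume that $E$ and $M$ are common. For $i=1,2$ fix an order of moves $\val^i\in\{\val^+,\val^-\}$, and let $\eta_h^i$ solve
$$\partial_t\eta_h^i=\val^i[L^i\eta_h^i],\qquad \eta^i_h(0,\cdot)=g.$$
Let $G^i(p,\pi,X)$ be the result of applying $\val^i$ to the tie game of the $i$-th model. Denote by $\Gamma^{12}(h)$ the supremum of $\eta_h^1-\eta_h^2$ over $[0,T]\times h\zd$ and all $1$-Lipschitz $g$.

\begin{Th}\label{t_main}
Consider two simple models with the same drift. If $G^1\le G^2$ on all admissible triples, then $\Gamma^{12}(h)=o(\sqrt h)$. Otherwise $\Gamma^{12}(h)\ge c\sqrt h$ for all small $h$.
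\end{Th}

\begin{corollary}\label{c_gap}
For a simple model, $\Gamma(h)=o(\sqrt h)$ if the second-order Isaacs condition holds, and $\Gamma(h)\asymp\sqrt h$ if it fails.
\end{corollary}

\begin{corollary}\label{c_inv}
The upper values of two simple models with the same $f$ and $S$ differ by $o(\sqrt h)$, uniformly over positions and $1$-Lipschitz payoffs. The same holds for the lower values.
\end{corollary}

For Corollary \ref{c_gap} take $L^1=L^2$, $\val^1=\val^+$ and $\val^2=\val^-$. The upper bound $O(\sqrt h)$ is the case $\alpha=1$ of Theorem \ref{t_general} below. For Corollary \ref{c_inv} note that $G^1=G^2$ and apply the theorem in both directions.

\section{Properties of simple models}\label{s_proof}
We first construct the penalty. Let $\mathcal D$ be the finite set of all differences $f(u,v)-f(u',v')$.

\begin{Lm}\label{l_pen}
There are a convex function $\Phi\in C^1(\rd)$ and a constant $C_0>0$ such that $\Phi(0)=0$, $\Phi(z)\ge\|z\|-C_0$, and for $\xi=\nabla\Phi(z)$, $\xi'=\nabla\Phi(z')$, $b\in\mathcal D$,
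$$\|\xi-\xi'\|\le\|z-z'\|,\qquad
\langle\xi-\xi',b\rangle^2\le2\|z-z'\|^2\max\{|\langle\xi,b\rangle|,|\langle\xi',b\rangle|\}^{1/2}.$$
\end{Lm}
\begin{proof}
Let $\Phi$ be the Legendre transform of the strongly convex function
$$\Psi(\xi)\triangleq\frac12\|\xi\|^2+\frac23\sum_{b\in\mathcal D}|\langle\xi,b\rangle|^{3/2},$$
and let $C_0\triangleq\max_{\|\xi\|\le1}\Psi(\xi)$. Only the last two inequalities need a proof. We have $z=\nabla\Psi(\xi)$ and $z'=\nabla\Psi(\xi')$. With $\theta(s)=\operatorname{sgn}(s)|s|^{1/2}$ this gives
$$\langle z-z',\xi-\xi'\rangle=\|\xi-\xi'\|^2+\sum_{b\in\mathcal D}\bigl(\theta(\langle\xi,b\rangle)-\theta(\langle\xi',b\rangle)\bigr)\langle\xi-\xi',b\rangle .$$
All terms on the right are nonnegative. Therefore $\|\xi-\xi'\|\le\|z-z'\|$, and each term is at most $\|z-z'\|^2$. It remains to note that $\theta'\ge1/(2\sqrt m)$ on $[-m,m]\setminus\{0\}$.
\end{proof}

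Until the end of Lemma \ref{l_limit} we suppose that $\Gamma^{12}(h)$ is not $o(\sqrt h)$. The functions $h^{-1}\eta_h^i(ht,hx)$ solve the systems with $h=1$, and they are defined for all $t\ge0$. Hence there are $\varepsilon>0$, a sequence of horizons $n\to\infty$ and, for each $n$, solutions $\eta^1,\eta^2$ of the systems with $h=1$ that have a common $1$-Lipschitz initial function and satisfy
$$\sup_{[0,n]\times\zd}(\eta^1-\eta^2)\ge4\varepsilon\sqrt n .$$
We omit the index $n$. All limits are taken along this sequence, which we thin out when necessary.

Put $r\triangleq\varepsilon\sqrt n/C_0$ and $\gamma\triangleq\varepsilon^2/C_0$. On $[0,n]\times\zd\times\zd$ consider
$$\Theta(t,x,y)\triangleq\eta^1(t,x)-\eta^2(t,y)-r\Phi\Bigl(\frac{x-y}r\Bigr)-\frac{\gamma t}r .$$
Then $\sup\Theta\ge3\varepsilon\sqrt n$, whereas $\Theta\le\varepsilon\sqrt n+2MRt$ by (\ref{apriori}). Choose a point with $\Theta(t_0,x_0,y_0)\ge\sup\Theta-1/r$. Necessarily $t_0\to\infty$. Let $z_0\triangleq(x_0-y_0)/r$ and $\xi\triangleq\nabla\Phi(z_0)$. For $t\ge-t_0$ put
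$$W^1(t,x)\triangleq r\bigl[\eta^1(t_0+t,x_0+x)-\eta^1(t_0,x_0)-\langle\xi,x\rangle-tH(\xi)\bigr],$$
and define $W^2$ in the same way with $\eta^2$ and $y_0$. Then $W^i(0,0)=0$ and
\begin{equation}\label{Weq}
\partial_tW^i=\val^i[B+L^iW^i],\qquad B\triangleq r(\langle\xi,f\rangle-H(\xi)).
\end{equation}
The choice of $(t_0,x_0,y_0)$ gives
\begin{equation}\label{same_time}
W^1(t,x)-W^2(t,y)\le D(x-y)+\gamma t+1,\qquad -t_0\le t\le0,
\end{equation}
where $D(x)\triangleq r^2[\Phi(z_0+x/r)-\Phi(z_0)-\langle\xi,x/r\rangle]$.

We may assume that one pair $(u^*,v^*)$ is a saddle point of $\langle\xi,f\rangle$ for all $n$. With $f^*\triangleq f(u^*,v^*)$ we then have
$$B=r\langle\xi,f-f^*\rangle,\qquad B(u^*,v)\le0\le B(u,v^*).$$
We may also assume that every entry of $B$ converges in $[-\infty,+\infty]$. Let $Z$ be the set of pairs for which the limit is finite. Put $\Lambda\triangleq\min_{(u,v)\notin Z}|B(u,v)|$, with $\min\varnothing=\infty$. Thus $\Lambda\to\infty$. Let $\Pi$ be the orthogonal projection onto
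\begin{equation}\label{Ndef}
N\triangleq\{f(u,v)-f^*:(u,v)\in Z\}^\perp .
\end{equation}

The vectors $f-f^*$, $(u,v)\in Z$, span $N^\perp$. Hence $r(\xi-\Pi\xi)$ converges to a vector $\pi$, and $B\to\langle\pi,f-f^*\rangle$ on $Z$. Moreover, $r\langle\Pi\xi,f-f^*\rangle=B+O(1)$. Let $p$ be the vector $\Pi\xi$ for one sufficiently large $n$. Then $\langle p,f-f^*\rangle$ vanishes on $Z$ and has the sign of $\lim B$ outside $Z$. So $(u^*,v^*)$ is a saddle point of $\langle p,f\rangle$, $Z(p)=Z$, and
\begin{equation}\label{Blim}
B\to A_{p,\pi,0}-\langle\pi,f^*\rangle .
\end{equation}
A triple $(p,\pi,X)$ is admissible exactly when $X=\Pi X\Pi$. We regard functions on $N$ as functions on $\rd$ by composing them with $\Pi$. Their gradients then lie in $N$, and their Hessians give admissible triples.

\begin{Lm}\label{l_key}
Let $C_1\triangleq MR^2$. If $\min\{t,t'\}\le0$, then
\begin{multline*}
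W^1(t,x)-W^2(t',y)\le\frac12\|\Pi(x+tf^*-y-t'f^*)\|^2\\+C_1|t-t'|+\gamma\min\{t,t'\}+1+o(1),
\end{multline*}
uniformly on bounded sets of $(t,t',x,y)$.
\end{Lm}
\begin{proof}
By Lemma \ref{l_pen}, $0\le D(x)\le\|x\|^2/2$. If $b=f(u,v)-f^*$ with $(u,v)\in Z$, then $\langle\xi,b\rangle\to0$, and the same lemma gives
$$\langle\nabla D(x),b\rangle^2\le2\|x\|^2\bigl(|\langle\xi,b\rangle|+\|b\|\|x\|/r\bigr)^{1/2}\to0$$
locally uniformly. Therefore $D(x)=D(\Pi x)+o(1)\le\|\Pi x\|^2/2+o(1)$ locally uniformly. Together with the global quadratic bound, this yields
\begin{equation}\label{Dflat}
\Bigl\|\bigl(D(\cdot-y)-\tfrac12\|\Pi(\cdot-y)\|^2\bigr)_+\Bigr\|_*\to0
\end{equation}
uniformly for bounded $y$.

Let $t'\le t$. Fix $(t',y)$ and put
$$\psi(t,x)\triangleq W^2(t',y)+\tfrac12\|\zeta\|^2+C_1(t-t')+\gamma t'+1,\qquad\zeta\triangleq\Pi(x-y+(t-t')f^*).$$
Since $L^1\psi-\partial_t\psi\le\langle\zeta,f-f^*\rangle$, we get
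\begin{multline*}
\val^1[B+L^1\psi]-\partial_t\psi\le\max_{v\in V}\bigl[B(u^*,v)+\langle\zeta,f(u^*,v)-f^*\rangle\bigr]\\\le(2MR\|\zeta\|-\Lambda)_+ .
\end{multline*}
Here we used that the scalar product vanishes if $(u^*,v)\in Z$. The right-hand side tends to zero in the norm $\|\cdot\|_*$, uniformly for bounded $t,t',y$. By (\ref{same_time}) and (\ref{Dflat}), so does $(W^1-\psi)_+(t')$. The constant in Lemma \ref{l_comp} does not depend on $B$. Hence $W^1\le\psi+o(1)$ on bounded sets, as required.

If $t\le t'$, fix $(t,x)$ and compare $W^2$ from below with
$$(t',y)\mapsto W^1(t,x)-\tfrac12\|\Pi(y-x+(t'-t)f^*)\|^2-C_1(t'-t)-\gamma t-1 .$$
The argument is the same, with the column $v^*$ in place of the row $u^*$.
\end{proof}

\begin{Lm}\label{l_limit}
On $[-1,1]\times N$ there are an upper semicontinuous function $\overline w<+\infty$ and a lower semicontinuous function $\underline w>-\infty$ such that
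\begin{enumerate}
\item $\overline w(0,0)\ge0\ge\underline w(0,0)$;
\item $\overline w(s,\zeta)-\underline w(s,\zeta)\le\gamma s$ for $s\le0$;
\item in $(-1,1)\times N$, in the viscosity sense,
$$\partial_s\overline w\le G^1(p,\pi,\nabla^2\overline w)-\langle\pi,f^*\rangle,\qquad
\partial_s\underline w\ge G^2(p,\pi,\nabla^2\underline w)-\langle\pi,f^*\rangle .$$
\end{enumerate}
\end{Lm}
\begin{proof}
Let $\ell\to\infty$ so slowly that $\ell^2\le t_0$, $\ell/\Lambda\to0$, and the term $o(1)$ in Lemma \ref{l_key} is at most $1$ when both points belong to
$$Q\triangleq\{(t,x)\in\mathbb R\times\zd:\ |t|\le\ell^2,\ \|x\|\le\ell^4\}.$$
On $Q$ define
$$w^1\triangleq\frac{W^1}{\ell^2}-\frac{\|x\|}{\ell^3},\qquad w^2\triangleq\frac{W^2}{\ell^2}+\frac{\|x\|}{\ell^3},\qquad
\kappa(t,x)\triangleq\Bigl(\frac t{\ell^2},\frac{\Pi(x+tf^*)}\ell\Bigr).$$
Lemma \ref{l_key} with $(t',y)=(0,0)$ shows that
\begin{equation}\label{wbound}
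w^1(t,x)\le\tfrac12\|\zeta\|^2+C_1|s|+2\ell^{-2}-\ell^{-3}\|x\|,\qquad(s,\zeta)=\kappa(t,x).
\end{equation}
In the same way, $-w^2$ satisfies this bound.

Fix a countable base of nonempty open sets $O$ of $[-1,1]\times N$. Each $\kappa^{-1}(O)$ is nonempty for large $n$. By a diagonal argument we may assume that, for every $O$, the numbers $\sup_{\kappa^{-1}(O)}w^1$ and $\inf_{\kappa^{-1}(O)}w^2$ converge in $[-\infty,+\infty]$. Put
$$\overline w(q)\triangleq\inf_{O\ni q}\ \lim_n\sup_{\kappa^{-1}(O)}w^1,\qquad
\underline w(q)\triangleq\sup_{O\ni q}\ \lim_n\inf_{\kappa^{-1}(O)}w^2 .$$
These functions are semicontinuous, and (\ref{wbound}) gives $\overline w<+\infty$, $\underline w>-\infty$. Statement 1 holds because $W^i(0,0)=0$. Statement 2 follows from Lemma \ref{l_key}, since both limits are taken along the same sequence.

Let $\varphi$ be smooth, and let $\overline w-\varphi$ have a finite strict maximum over a closed ball $\mathcal B\subset(-1,1)\times N$ at its center $q$. Let $(t,x)$ maximize $w^1-\varphi\circ\kappa$ over the compact set $\kappa^{-1}(\mathcal B)\subset Q$. The definition of $\overline w$ implies that $\kappa(t,x)\to q$ and $w^1(t,x)\to\overline w(q)$. Then $\|x\|=O(\ell^3)$ by (\ref{wbound}). So, for large $n$, the points $(t,x+he)$ with $h=1$, $e\in E$, and the points $(t',x)$ with $t'$ close to $t$ belong to $\kappa^{-1}(\mathcal B)$. Consequently, at $(t,x)$,
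$$\partial_tW^1=\partial_s\varphi+\ell\langle\nabla\varphi,f^*\rangle,\qquad
L^1W^1\le\ell\langle\nabla\varphi,f\rangle+\tfrac12\tr(S^1\nabla^2\varphi)+O(1/\ell).$$
By (\ref{Weq}),
$$\partial_s\varphi\le\val^1\bigl[B+\ell\langle\nabla\varphi,f-f^*\rangle+\tfrac12\tr(S^1\nabla^2\varphi)\bigr]+O(1/\ell).$$
The term with the factor $\ell$ vanishes on $Z$ and is $o(\Lambda)$ outside $Z$. By (\ref{Blim}), the matrix in brackets converges to the tie game of $(p,\pi,\nabla^2\varphi(q))$ for the first model, minus $\langle\pi,f^*\rangle$. The map $\val^1$ is continuous on $[-\infty,+\infty]^{U\times V}$. This proves the inequality for $\overline w$. The proof for $\underline w$ is symmetric.
\end{proof}

We also need the standard parabolic comparison principle (see \cite[Section 8]{CIL}). Let $G$ be a continuous nondecreasing function of a symmetric matrix, and let $\Omega$ be a ball. If an upper semicontinuous subsolution of $\partial_sw=G(\nabla^2w)$ does not exceed a lower semicontinuous supersolution on the parabolic boundary of $[s_0,s_1)\times\overline\Omega$, then the same holds in the whole cylinder. In dimension zero this is the corresponding fact for the equation $w'=\mathrm{const}$.

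\begin{proof}[Proof of Theorem \ref{t_main}]
\emph{Sufficiency.} Let $G^1\le G^2$ on admissible triples, and suppose that $\Gamma^{12}(h)$ is not $o(\sqrt h)$. The functions of Lemma \ref{l_limit} are then a subsolution and a supersolution of one equation $\partial_sw=G(\nabla^2w)$, where $G(X)\triangleq G^2(p,\pi,X)-\langle\pi,f^*\rangle$.

Put $\delta\triangleq\gamma/(C_1+1)$. Since $G(X+2\delta\Pi)\le G(X)+\delta C_1$, the function
$$\widetilde w\triangleq\overline w-\delta(\|\zeta\|^2+C_1s)$$
is also a subsolution. For $s\le0$ we have $\widetilde w-\underline w\le\delta(s-\|\zeta\|^2)$. By upper semicontinuity there is $s_1>0$ such that $\widetilde w-\underline w\le-\delta/2$ on the parabolic boundary of $[-1,s_1)\times\{\|\zeta\|\le1\}$. To remove infinite values, replace the two functions by $\max\{\widetilde w,G(0)s-k\}$ and $\min\{\underline w,G(0)s+k\}$. For large $k$ the boundary inequality is preserved. The comparison principle gives $\overline w(0,0)-\underline w(0,0)\le-\delta/2$. This contradicts statement 1 of Lemma \ref{l_limit}.

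\emph{Necessity.} We return to the lattice $h\zd$. Let $(p,\pi,X)$ be an admissible triple on which $G^1>G^2$, and write $G^i(Y)$ for $G^i(p,\pi,Y)$. Let $f^*$ be the velocity at a saddle point of $\langle p,f\rangle$. Define $N$ and $\Pi$ by (\ref{Ndef}) with $Z=Z(p)$.

Take $\varphi\in C_c^\infty(N)$ equal to $\langle X\zeta,\zeta\rangle/2$ for $\|\zeta\|\le2$. Take a smooth $\chi:N\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ for $\|\zeta\|\ge1$. Put
$$\varphi^i(t,\zeta)\triangleq\varphi(\zeta)+tG^i(X)+(-1)^i\bigl(k_1t\chi(\zeta)+k_2t^2\bigr),\qquad i=1,2 .$$
Choose $k_1$ so that $|G^i(\nabla^2\varphi)-G^i(X)|\le k_1\chi$. The functions $G^i$ are Lipschitz, so for large $k_2$
$$\partial_t\varphi^1\le G^1(\nabla^2\varphi^1),\qquad\partial_t\varphi^2\ge G^2(\nabla^2\varphi^2).$$
For $m>0$ consider
$$\psi^i(t,x)\triangleq\langle mp+\sqrt h\,\pi,x\rangle+mtH(p)+\sqrt h\,\varphi^i\Bigl(t,\frac{\Pi(x+tf^*)}{\sqrt h}\Bigr).$$
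By Taylor's formula, uniformly on $[0,T]\times h\zd$,
\begin{multline*}
L^i\psi^i-\partial_t\psi^i=\langle mp+\nabla\varphi^i,f-f^*\rangle\\
+\sqrt h\Bigl(\langle\pi,f\rangle+\tfrac12\tr(S^i\nabla^2\varphi^i)-\partial_t\varphi^i\Bigr)+O(h).
\end{multline*}
The first term vanishes on $Z(p)$. Fix $m$ so large that outside $Z(p)$ it has modulus at least $1$ and the sign of $\langle p,f\rangle-H(p)$. Then, for small $h$,
$$\val^i[L^i\psi^i]-\partial_t\psi^i=\sqrt h\bigl(G^i(\nabla^2\varphi^i)-\partial_t\varphi^i\bigr)+O(h).$$
The payoff $g\triangleq\psi^1(0,\cdot)=\psi^2(0,\cdot)$ depends on $h$, but its Lipschitz constant is bounded. Lemma \ref{l_comp} gives $\eta_h^1\ge\psi^1-Cht$ and $\eta_h^2\le\psi^2+Cht$. At a lattice point $x$ nearest to $-tf^*$ we obtain
$$\eta^1_h(t,x)-\eta^2_h(t,x)\ge\sqrt h\,\bigl(t(G^1(X)-G^2(X))-2k_2t^2\bigr)-Ch .$$
It remains to fix a small $t>0$ and to normalize $g$.
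\end{proof}

\section{Estimates of the gap for general models}\label{s_general}
In this section only (A1)--(A3) are assumed. For $w\in\mathbb R^E$ put
$$F^\pm(t,x,w)\triangleq\val^\pm\sum_{e\in E}\lambda_e(t,x,\cdot,\cdot)w_e .$$
These functions are nondecreasing and positively homogeneous in $w$. By (A3) they coincide when $w_e=\langle p,e\rangle$.

\begin{De}
The \emph{Isaacs modulus} $\omega(s)$ is the supremum of $F^+(t,x,w)-F^-(t,x,w)$ over all $t,x$ and all $w$ such that $\max_e|w_e-\langle p,e\rangle|\le s$ for some unit vector $p$.
\end{De}
Clearly $\omega(s)\le2Ms$. For any $p$, if $\max_e|w_e-\langle p,e\rangle|\le\sigma$, then
\begin{equation}\label{defect}
F^+-F^-\le2M\sigma,\qquad\text{and}\qquad F^+-F^-\le\|p\|\,\omega(\sigma/\|p\|)\ \text{ if }p\ne0 .
\end{equation}

\begin{Th}\label{t_general}
Assume (A1)--(A3), and let $0<h\le1/2$.
\begin{enumerate}
\item For all $s\in(0,1]$ we have $\Gamma(h)\le C\bigl(\omega(s)+\frac hs\ln\frac1h\bigr)$, where $C$ depends only on $M,K,R,T$.
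\item If $\omega(s)=O(s^\alpha)$ as $s\to0$, where $\alpha\ge1$, then $\Gamma(h)\le Ch^{\alpha/(\alpha+1)}$.
\item For the upwind model with $d=1$ we have $\Gamma(h)\le\exp(KT)\,h$.
\end{enumerate}
\end{Th}

The next lemma plays on the lattice the role that the theorem on sums \cite{CIL} plays for diffusions. It places one vector $w$ between the difference quotients of $\eta_h^+$ and those of $\eta_h^-$.

\begin{Lm}\label{l_double}
Let $\Phi:\rd\to\mathbb R$ be convex and $1$-Lipschitz, with $\Phi(z)\ge\|z\|$. Assume that $F^+(t,x,w)-F^-(t,x,w)\le\varepsilon$ for all $t,x$ whenever, for some $z\in h\zd$,
\begin{equation}\label{box}
\frac{\Phi(z)-\Phi(z-he)}h\le w_e\le\frac{\Phi(z+he)-\Phi(z)}h,\qquad e\in E .
\end{equation}
Then $\Gamma(h)\le\exp(KRT)(\Phi(0)+\varepsilon T)$.
\end{Lm}
\begin{proof}
Let $g$ be $1$-Lipschitz and $\delta>0$. Put $\beta(t)\triangleq\exp(-KRt)$ and
\begin{multline*}
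\Theta(t,x,y)\triangleq\beta(t)\bigl(\eta^+_h(t,x)-\eta^-_h(t,y)\bigr)-\Phi(x-y)\\-(\varepsilon+3MR\delta)t-\delta(\|x\|+\|y\|).
\end{multline*}
By (\ref{apriori}), $\Theta$ attains its maximum at a point $(t,x,y)$. Suppose that the maximum is positive. Then $t>0$. Put $z=x-y$ and
\begin{align*}
w^+_e&\triangleq\beta(t)\,\frac{\eta_h^+(t,x+he)-\eta^+_h(t,x)}h-R\delta,\\
w^-_e&\triangleq\beta(t)\,\frac{\eta_h^-(t,y+he)-\eta^-_h(t,y)}h+R\delta .
\end{align*}
Let $l_e\le m_e$ be the left and right sides of (\ref{box}). Shifting by $he$ the point $x$, the point $y$, and both points, we get respectively
$$w_e^+\le m_e,\qquad w_e^-\ge l_e,\qquad w_e^+\le w_e^- .$$
Thus $w_e\triangleq\max\{w_e^+,l_e\}$ satisfies (\ref{box}), $w^+_e\le w_e\le w^-_e$ and $|w_e|\le R$. Using $\Theta>0$, equation (\ref{system}) and the monotonicity of $F^\pm$, we obtain
$$0\le\partial_t\Theta\le-KR\,\Phi(z)+F^+(t,x,w)-F^-(t,y,w)-\varepsilon-MR\delta .$$
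By (A2), $F^+(t,x,w)-F^-(t,y,w)\le\varepsilon+KR\|z\|$. So the right-hand side is negative, a contradiction. Hence $\Theta\le0$. Take $x=y$ and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_general}]
For statements 1 and 2 we take $\Phi(z)=r\phi(\|z\|/r)$. Here $\phi(\tau)\ge\tau$, and $\phi'$ is Lipschitz and increases from $\phi'(0)=0$ to $1$. Let $w$ satisfy (\ref{box}). Put $\tau=\|z\|/r$ and $p=\nabla\Phi(z)$, so that $\|p\|=\phi'(\tau)$. Taylor's formula gives
\begin{equation}\label{sigma}
\sigma\triangleq\max_e|w_e-\langle p,e\rangle|\le\frac{R^2h}r\operatorname*{ess\,sup}_{|\tau'-\tau|\le Rh/r}\max\Bigl\{\phi''(\tau'),\frac{\phi'(\tau')}{\tau'}\Bigr\}.
\end{equation}

1. Let $\phi(0)=\operatorname{arsinh}(1/h)$, $\phi'(\tau)=\min\{1,h\sinh\tau\}$ and $r=6R^2h/s$. Then $\max\{\phi'',\phi'/\tau\}\le\phi'+h$. In particular, $\ln(\phi'+h)$ is $1$-Lipschitz. Since $Rh/r\le1$, inequality (\ref{sigma}) gives $\sigma\le s(\|p\|+h)/2$. By (\ref{defect}), $F^+-F^-$ is at most $\omega(s)$ if $\|p\|\ge h$, and at most $2Mh$ otherwise. Now apply Lemma \ref{l_double}.

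2. Since $\omega(s)\le2Ms$, we have $\omega(s)\le Cs^\alpha$ for all $s>0$. Let $\phi(0)=1$, $\phi'(\tau)=\min\{1,\tau\}^\alpha$ and $r=h^{\alpha/(\alpha+1)}$. Put $\tau_1=\min\{1,\tau\}$ and $\delta=h/r$. By (\ref{sigma}), $\sigma\le C\delta(\tau_1+\delta)^{\alpha-1}$. If $\tau_1\le\delta$, the first inequality in (\ref{defect}) gives $F^+-F^-\le C\delta^\alpha$. If $\tau_1>\delta$, the second one gives
$$F^+-F^-\le\tau_1^\alpha\,\omega(C\delta/\tau_1)\le C\delta^\alpha.$$
As $\delta^\alpha=r=\Phi(0)$, Lemma \ref{l_double} yields the claim.

3. Take $\Phi(z)=\max\{|z|,h\}$. By (\ref{box}), the numbers $w_1$ and $-w_{-1}$ are both nonnegative if $z\ge0$ and both nonpositive if $z\le0$. Hence $f_+w_1+(-f)_+w_{-1}$ is a nondecreasing function of $f$ or of $-f$. By (A3) it has a saddle point, and Lemma \ref{l_double} applies with $\varepsilon=0$.
\end{proof}

\section{Upwind approximation of differential games}\label{s_upwind}
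We start with games with separated controls. They satisfy (A3) automatically.

\begin{Pl}\label{p_sep}
Consider the upwind model with $f=a(t,x,u)+b(t,x,v)$, under (A1) and (A2).
\begin{enumerate}
\item Suppose that there is $c>0$ such that for all $t,x$ and every unit vector $p$ some $u_p\in U$ satisfies
$$\langle p,a(t,x,u)-a(t,x,u_p)\rangle\ge c\|a(t,x,u)-a(t,x,u_p)\|^2,\qquad u\in U .$$
Then $\Gamma(h)=O(h^{2/3})$. The same is true if $b$ has this property.
\item Suppose that $d=2$, the sets $U,V$ are finite, and
$$\bigl|\det\bigl(a(t,x,u)-a(t,x,u'),\,b(t,x,v)-b(t,x,v')\bigr)\bigr|\ge c>0$$
for all $t,x$, $u\ne u'$, $v\ne v'$. Then $\Gamma(h)=O(h\ln(1/h))$.
\end{enumerate}
\end{Pl}
\begin{proof}
Let $\|p\|=1$, $\max_e|w_e-\langle p,e\rangle|\le s$ and $J\triangleq\sum_e\lambda_ew_e$. We omit $t$ and $x$.

1. With $\Delta=\|a(u)-a(u_p)\|$ we have, for all $u,v$,
$$J(u_p,v)-J(u,v)\le-c\Delta^2+s\sqrt d\,\Delta\le ds^2/(4c).$$
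Hence $\omega(s)\le ds^2/(4c)$, and statement 2 of Theorem \ref{t_general} applies. The case of $b$ is symmetric.

2. Either $|\langle p,a(u)-a(u')\rangle|\ge c/(4MR)$ for all $u\ne u'$, or the same holds for $b$. So, for small $s$, one of the players has a dominant action in the game $J$. Thus $\omega(s)=0$ for small $s$, and statement 1 of Theorem \ref{t_general} applies.
\end{proof}

From dimension three on, general position no longer gives a small gap.

\begin{Pl}\label{p_22}
Let $U=V=\{-1,1\}$ and $f=f^0+ua+vb$, where $f^0,a,b\in\rd$ and $a,b$ are linearly independent. Put
$$\mu_i\triangleq\sum_{u,v}uv\,|f_i(u,v)|.$$
For the upwind model, $\Gamma(h)=o(\sqrt h)$ if $\sum_i\mu_i\zeta_i^2=0$ for all $\zeta$ orthogonal to $a$ and $b$, and $\Gamma(h)\asymp\sqrt h$ otherwise. For $d\ge3$ the second case holds on a nonempty open set of triples $(f^0,a,b)$.
\end{Pl}
\begin{proof}
If $\langle p,a\rangle\ne0$ or $\langle p,b\rangle\ne0$, then one player has a dominant action in the tie game, and a saddle point exists. Otherwise $Z(p)=U\times V$, and admissibility means $Xa=Xb=0$. Since $S=\operatorname{diag}(|f_i|)$, the tie game has the form
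$$k_0+k_1u+k_2v+\frac{uv}8\sum_i\mu_iX_{ii}.$$
The pair $(k_1,k_2)$ takes all values as $\pi$ varies. If the sum vanishes, the game is separated and has a saddle point. If it does not, there is no saddle point for $k_1=k_2=0$. The admissible matrices $X$ are spanned by $\zeta\zeta^\top$ with $\zeta\perp a,b$, so Corollary \ref{c_gap} gives the alternative.

Finally, let $f^0=0$ and let $a,b$ have positive coordinates. Then $\mu_i=4\min\{a_i,b_i\}>0$, and positivity persists under small perturbations.
\end{proof}

For example, let $f^0=0$, $a=(1,1,1)$ and $b=(1,-1,0)$. Then $\mu=(4,-4,0)$ and $\zeta$ is parallel to $(1,1,-2)$, so $\Gamma(h)=o(\sqrt h)$. Theorem \ref{t_general} does not detect this: the matrix $s|f_1|=s|u+v|$ shows that $\omega(s)\ge2s$.

The last theorem shows that none of the orders in Theorem \ref{t_general} can be improved.

\begin{Th}\label{t_sharp}
The following holds for upwind models with velocities independent of $t$ and $x$.
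\begin{enumerate}
\item If $d=1$, $U=V=\{-1,1\}$ and $f=u+v$, then $\Gamma(h)/h\to1$.
\item If $d=2$, $U=V$ is the closed unit disc and $f=u+v$, then $\Gamma(h)\asymp h^{2/3}$.
\item For every $\alpha\ge1$ there is a planar game with $\omega(s)=O(s^\alpha)$ and $\Gamma(h)\asymp h^{\alpha/(\alpha+1)}$.
\item There is a finite planar game with $\omega(s)=0$ for small $s$ and $\Gamma(h)\asymp h\ln(1/h)$.
\end{enumerate}
\end{Th}
\begin{proof}
For statement 3 with $\alpha=1$ take $U=V=\{-1,1\}$ and $f=(u+v)(1,1)$. The triple $p=(1,-1)$, $\pi=0$, $X=pp^\top$ is admissible, and its tie game $|u+v|$ has no saddle point. So Corollary \ref{c_gap} applies.

In all remaining examples, for each $u$ there is $v$ with $f=0$, and for each $v$ there is $u$ with $Lg\le0$, where $g$ is the payoff specified below. Hence $\eta_h^-\le g\le\eta_h^+$. Suppose that a regular function $\psi$ satisfies
\begin{equation}\label{sub}
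\psi(0,\cdot)\le g,\qquad\partial_t\psi\le\val^+[L\psi]\ \text{ wherever }\psi>g .
\end{equation}
Then $\eta_h^+\ge\psi$ by Lemma \ref{l_comp}, and so $(\eta_h^+-\eta_h^-)(T,0)\ge\psi(T,0)-g(0)$.

\emph{Statement 1.} Let $g(x)=|x|$. Put $\psi(t,0)=h(1-\exp(-2t/h))$ and $\psi=g$ elsewhere. The reply $v=u$ gives (\ref{sub}). With Theorem \ref{t_general} we get $h(1-\exp(-2T/h))\le\Gamma(h)\le h$.

\emph{Statements 2 and 3.} We first show that the inequality
\begin{equation}\label{gain}
\val^+[kf_1+q|f_1|+f_2]\ge cq^\alpha,\qquad|k|\le1,\quad0\le q\le1,
\end{equation}
implies that $\Gamma(h)$ is at least of order $r\triangleq h^{\alpha/(\alpha+1)}$. Let $g(x)=|x_1|+x_2$. Put $\theta(y)=y^2/(2r)$ for $|y|\le r$ and $\theta(y)=|y|-r/2$ otherwise, and let
$$\psi(t,x)=\theta(x_1)+x_2+\gamma t,\qquad\gamma=r\min\{c2^{-\alpha},1/(4T)\}.$$
If $\psi>g$, then $|x_1|<r/2$. At such points, for $h\le r/2$, we have $L\psi=kf_1+q|f_1|+f_2$ with $k=x_1/r$ and $q=h/(2r)$. Since $q^\alpha=2^{-\alpha}r$, condition (\ref{sub}) holds, and $\psi(T,0)=\gamma T$.

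The expression in brackets in (\ref{gain}) equals $\max_\pm\langle p^\pm,f\rangle$, where $p^\pm=(k\pm q,1)$. In the game of statement 2 its maximum over $v$ is
$$\max_\pm\bigl(\langle p^\pm,u\rangle+\|p^\pm\|\bigr)\ge\frac{\|p^+\|+\|p^-\|}2-\|(k,1)\|\ge cq^2,$$
because $\sqrt{1+k^2}$ is strongly convex on $[-2,2]$. This is (\ref{gain}) with $\alpha=2$. The upper bound follows from Proposition \ref{p_sep}.

For statement 3 with $\alpha>1$ put $m=\alpha/(\alpha-1)$. Let $U$ be the group of rotations of the plane, and let
$$V=\{v\in\mathbb R^2:-1\le v_2\le-|v_1|^m\},\qquad f(u,v)=uv .$$
If $u^*$ maps $e^2$ to a unit vector $p$, then $(u^*,0)$ is a saddle point of $\langle p,f\rangle$. The same two actions give, for $s\le1/4$,
$$\omega(s)\le\max_{v\in V}\bigl[v_2+2s(|v_1|+|v_2|)\bigr]\le\max_{y\ge0}\,(2sy-y^m/2)\le Cs^\alpha .$$
The upper bound for $\Gamma$ follows from Theorem \ref{t_general}.

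Next, $\|p^\pm\|\ge1$, and the angle between $p^+$ and $p^-$ is at least $2q/5$. So for every $u$ one of the vectors $u^{-1}p^\pm$ makes an angle $\vartheta\in[q/5,\pi]$ with $e^2$. Let the second player use $v=(\pm y,-y^m)$ with the appropriate sign. If $\vartheta\le\pi/2$, the choice $y=(\frac12\sin\vartheta)^{\alpha-1}$ yields at least $(\frac12\sin\vartheta)^\alpha$. If $\vartheta>\pi/2$, the choice $y=1$ yields at least $1$. This proves (\ref{gain}).

\emph{Statement 4.} Let $b^1=(1,1)$, $b^2=(1,-2)$, $b^3=(-2,1)$. Put $U=\{1,2,3\}\times\{1,2\}$, $V=\{0,1,2\}$ and
$$f((j,k),v)=\begin{cases}b^j,&v=k,\\0,&v\ne k.\end{cases}$$
The origin is interior to the triangle with vertices $b^j$. So for every unit vector $p$ there is $j$ with $\langle p,b^j\rangle\le-c$. The pair $((j,1),0)$ is then a saddle point for all $w$ close to $(\langle p,e\rangle)_{e\in E}$. Thus (A3) holds, $\omega(s)=0$ for small $s$, and $\Gamma(h)=O(h\ln(1/h))$.

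For the lower bound let $g(x)=|x_1+x_2|$, $y=(x_1+x_2)/h$ and $n=\lfloor\frac14\log_3(1/h)\rfloor$. Put
$$\psi(t,x)=h\,3^{\min\{y,n\}-n}-h+nht/T .$$
Then $\psi(0,\cdot)\le0$ and $\psi\le nh$, so $\psi>g$ implies $|y|<n$. Under each velocity $b^j$ the integer $y$ increases by one at a rate of at least $1/h$ and decreases by one at a rate of at most $2/h$. Hence, for $|y|<n$ and small $h$, the reply $v=k$ gives
$$L\psi\ge3^{y-n}\Bigl(2-\frac43\Bigr)\ge\frac23\sqrt h\ge\frac{nh}T=\partial_t\psi .$$
Therefore (\ref{sub}) holds, and $\psi(T,0)\ge(n-1)h$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Av} Averboukh Yu. Approximate solutions of continuous-time stochastic games. SIAM J Control Optim 54:5 (2016) 2629--2649. arXiv:1602.04785

\bibitem{Av2} Averboukh Yu. Extremal shift rule for continuous-time zero-sum Markov games. Dyn Games Appl 7 (2017) 1--20. arXiv:1412.0643

\bibitem{BS} Barles G, Souganidis PE. Convergence of approximation schemes for fully nonlinear second order equations. Asymptotic Anal 4 (1991) 271--283

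\bibitem{CIL} Crandall MG, Ishii H, Lions PL. User's guide to viscosity solutions of second order partial differential equations. Bull Amer Math Soc 27 (1992) 1--67

\bibitem{CL} Crandall MG, Lions PL. Two approximations of solutions of Hamilton--Jacobi equations. Math Comp 43 (1984) 1--19

\bibitem{Kol} Kolokoltsov VN. Nonlinear Markov games on a finite state space (mean-field and binary interactions). Int J Stat Probab 1:1 (2012) 77--91

\bibitem{KS} Krasovskii NN, Subbotin AI. Game-theoretical control problems. Springer, New York (1988)

\bibitem{Kushner} Kushner HJ. Numerical approximations for stochastic differential games. SIAM J Control Optim 41:2 (2002) 457--486

\bibitem{SY} Song QS, Yin G. Existence of saddle points in discrete Markov games and its application in numerical methods for stochastic differential games. arXiv:math/0603600 (2006)

\bibitem{Soug} Souganidis PE. Approximation schemes for viscosity solutions of Hamilton--Jacobi equations. J Differ Equations 59 (1985) 1--43

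\bibitem{Zachrisson} Zachrisson LE. Markov games. In: Dresher M, Shapley LS, Tucker AW (eds) Advances in game theory. Princeton University Press, Princeton (1964) 211--253
\end{thebibliography}
\end{document}
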